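# A Short Proof of the NP-Hardness of a Generalized Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Júdice and Vicente proved that a generalized linear complementarity problem (GLCP) is NP-Hard even if its matrix $M$ is positive semi-definite and only one side constraint involves the complementary variables. We prove this theorem in a few lines, by a direct reduction from the independent set problem. The proof also shows that this case is strongly NP-Complete, already when $M$ is the identity matrix.

**Key words.** Complementarity problems, NP-Hardness, independent sets, global optimization.

## 1. Introduction

The subject of this note is the generalized linear complementarity problem (GLCP), which asks whether the system

$$\begin{aligned}
u &= p + Mz + Ny\\
v &= q + Rz + Sy\\
u^Tz &= 0, \quad u,v,z,y \ge 0
\end{aligned}$$

has a solution. Here $u,z\in\mathbb R^n$, $y\in\mathbb R^m$, $v\in\mathbb R^l$, and the data are rational vectors and matrices of matching dimensions. We call the $l$ conditions $v\ge0$ the side constraints. For $m=l=0$ the problem is the linear complementarity problem (LCP), for which we refer to [2].

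The LCP is solvable in polynomial time when $M$ is positive semi-definite [8], that is, when $x^TMx\ge0$ for all $x$ (symmetry is not required). Júdice and Vicente [6, Theorem 5] proved that the GLCP is NP-Hard under the same hypothesis. Their proof establishes more than their statement, since its matrix $R$ has only one nonzero row. It therefore covers the problem that they name GLCP1:

$$\begin{aligned}
u &= p + Mz + Ny\\
v &= q + Sy\\
w_0 &= \lambda + r^Tz + s^Ty\\
u^Tz &= 0, \quad u,v,w_0,z,y \ge 0,
\end{aligned}$$

where $M$ is positive semi-definite and $w_0,\lambda$ are scalars. We prove the theorem in this stronger form.

The proof in [6] passes from the subset sum problem to a concave quadratic program, then to a bilinear program [9], then to a linear program with complementarity constraints [5], and finally to the GLCP1. We use a single reduction, which is verified from the definitions. The only result that we quote for it is the NP-Completeness of the independent set problem.

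Several earlier works are close to ours. It is standard that complementarity conditions can model 0–1 variables (see [1]), and this gives easy hardness proofs when $R$ is unrestricted. Pandit and Kulkarni [12] show, by induction on the number of vertices, that the independence number of a graph with adjacency matrix $A$ is the largest 1-norm of a solution of an LCP with matrix $A+I$. Their result gives NP-Hardness with one side constraint, but $A+I$ is in general indefinite. Our construction keeps their counting constraint and places the graph in $N$ instead of $M$.

For $M=I$ the vector $z$ is the positive part of $-p-Ny$. The GLCP1 then contains the decision version of maximizing a sum of positive parts of affine functions over a polyhedron. The hardness of such problems is known from 1-norm maximization [11] and from the study of ReLU networks [3], where independent sets have also been used [4]. Those results offer another route to the theorem, but we do not rely on them. We do borrow a familiar observation, used for instance in Luby's algorithm [10]: the strict local maxima of a function on the vertices of a graph form an independent set.

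Section 2 recalls why the case $R=0$ is easy for positive semi-definite $M$. Section 3 contains the proof of the theorem and can be read on its own. Two variants with $l=1$ are given in Section 4, and Section 5 concludes the note.

## 2. A Polynomial Case of the GLCP

The next proposition is known, and is deduced in [6] from a result of Ye [13]. We include it because it shows that the one nonzero row of $R$ cannot be dispensed with, unless P = NP.

PROPOSITION 1. *If $M$ is positive semi-definite and $R=0$, then the* GLCP *can be solved in polynomial time.*

*Proof.* By linear programming, either find $\bar z,\bar y\ge0$ with $p+M\bar z+N\bar y\ge0$ and $q+S\bar y\ge0$, or conclude that the GLCP has no solution. In the first case, fix $y=\bar y$. The side constraints then hold for every $z$, and what remains is a feasible LCP with a positive semi-definite matrix. Such an LCP has a solution [2], which can be computed in polynomial time [8]. □

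## 3. Complexity of the GLCP

The GLCP belongs to NP, since choosing which of $u_i$ and $z_i$ vanishes for each $i$ leaves a system of linear inequalities. For the hardness we use the independent set problem:

- given a simple graph $G$ on the vertices $1,\dots,n$ and an integer $k$ with $1\le k\le n$, does $G$ have at least $k$ pairwise nonadjacent vertices?

This is the clique problem for the complement of $G$, and so it is NP-Complete by Karp [7]. We write $A=(a_{ij})$ for the adjacency matrix of $G$ and $e$ for the vector of ones.

THEOREM 1. *The* GLCP *with a positive semi-definite matrix $M$ is strongly NP-Complete. This remains true for the* GLCP1 *with $M=I$.*

*Proof.* Given $G$ and $k$, consider the GLCP1

$$\begin{aligned}
u &= z + (A-I)y\\
v &= e - y\\
w_0 &= e^Tz - k\\
u^Tz &= 0, \quad u,v,w_0,z,y\ge0.
\end{aligned}\tag{1}$$

Here $M=I$, and all the data lie in $\{-1,0,1\}$ except for $-k$, where $k\le n$. So it suffices to show that (1) has a solution if and only if $G$ has an independent set of size at least $k$.

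If such a set exists, let $y=z$ be its 0–1 characteristic vector. Then $v\ge0$, $w_0\ge0$, $u=Ay\ge0$ and $u^Tz=y^TAy=0$.

Conversely, take a solution of (1) and let $J=\{i: z_i>0\}$. For $i\in J$ we have $u_i=0$, that is,

$$y_i = z_i+\sum_{j=1}^n a_{ij}y_j. \tag{2}$$

Hence $y_i>y_j$ for every neighbour $j$ of $i$. Two adjacent vertices $i,j\in J$ would satisfy both $y_i>y_j$ and $y_j>y_i$, so $J$ is independent. Moreover, (2) gives $z_i\le y_i\le1$ for $i\in J$, and therefore $|J|\ge e^Tz\ge k$. □

The proof never has to force a variable to be 0 or 1, because the support of $z$ is independent in every solution, fractional or not.

If $R$ may have many nonzero rows, then the choice of $M$ is immaterial. Given any rational matrix $M$ of order $n$, replace the first equation of (1) by $u=Mz+(A-M)y$ and add the $2n$ side constraints expressing $z=y$. Then $u=Az$ and $0\le z\le e$, and the condition $z^TAz=0$ says that the support of $z$ is independent. The new system is again solvable exactly when $G$ has an independent set of size at least $k$. The point of Theorem 1 is that for $M=I$ these $2n$ constraints can be omitted.

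## 4. The GLCP with a Single Side Constraint

The instances built in [6] have a skew-symmetric matrix $M$. The argument above covers this class too, and it allows us to remove every side constraint other than $w_0\ge0$.

THEOREM 2. *The* GLCP *with $l=1$ is strongly NP-Complete in each of the following cases:*

(i) *$M$ is skew-symmetric;*

(ii) *$M$ is the identity matrix.*

*Proof.* In both cases we introduce a second complementary pair $u',t\in\mathbb R^n$, so that $M$ has order $2n$ and acts on $(z,t)$. All variables are nonnegative and $u^Tz=(u')^Tt=0$. As before, $J$ denotes the support of $z$.

(i) Consider the system

$$u=e+t+(A-I)y,\qquad u'=e-z,\qquad w_0=e^Tz-k,$$

whose matrix is $M=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. If $y=z$ is the characteristic vector of an independent set of size at least $k$ and $t=0$, then $u=(e-y)+Ay\ge0$, $u^Tz=0$, $u'\ge0$ and $w_0\ge0$. So we have a solution.

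Conversely, in any solution $y_i=1+t_i+\sum_j a_{ij}y_j$ for $i\in J$. Thus $y_i>y_j$ for every neighbour $j$ of $i$, and $J$ is independent. Since $z\le e$, we get $|J|\ge e^Tz\ge k$.

(ii) Consider the system

$$u=z+(A-I)y,\qquad u'=e+t-y,\qquad w_0=e^Tz-e^Tt-k,$$

whose matrix $M$ is the identity. A solution of (1) solves this system with $t=0$ and $u'=v$.

Conversely, in any solution (2) holds for $i\in J$. So $J$ is independent and $z_i\le y_i\le1+t_i$ for $i\in J$. Therefore $k\le e^Tz-e^Tt\le|J|$.

In both systems all the data except $-k$ lie in $\{-1,0,1\}$, and the theorem follows. □

## 5. Concluding Remarks

We have derived the NP-Hardness theorem of [6], in its form with one nonzero row in $R$, from the single system (1). As the reduction involves no large numbers, it yields strong NP-Hardness, which a reduction from the subset sum problem does not. For positive semi-definite $M$, Proposition 1 and Theorem 2 locate the boundary: the GLCP is polynomial if no side constraint involves $z$, and strongly NP-Complete once a single such constraint is allowed.
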